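\documentclass[aps,nopacs,nokeys,11pt,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof~}}{\hfill$\Box$\medskip}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\poly}{\operatorname{poly}(N)}
\newcommand{\ox}{\otimes}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\proj}[1]{\ketbra{#1}{#1}}

\begin{document}

\title{Quantum R\'enyi entropies of different orders:\\
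all linear inequalities for three parties, and an obstruction for five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the linear inequalities that relate R\'enyi entropies of different orders
of the marginals of a finite-dimensional quantum state. Every inequality for the
von Neumann entropy has candidate R\'enyi versions, which we call its lifts. In a
lift, the order of at most one term moves in the unfavourable direction, subject
to a H\"older-type condition.

For three parties and arbitrary orders in $[0,\infty]$, we prove that the valid
inequalities are exactly the sums of lifts of consequences of strong
subadditivity. In particular we find all quadruples of orders different from $1$
for which strong subadditivity holds. For four parties we prove the same
classification for orders in $[0,1)$.

Probability distributions satisfy all these lifts, for any number of parties, but
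quantum states do not. We give a five-party consequence of strong subadditivity
which fails, on separable states, as soon as one specified term has order below
$1$, whatever the orders of the other terms. With four parties this cannot happen.
With $27$ parties, and general states, it happens to an inequality that has a
single term on its smaller side.
\end{abstract}

\maketitle

\section{Prologue}
\label{sec:intro}
The von Neumann entropies of the marginals of a quantum state are tied together by
strong subadditivity~\cite{LR},
\begin{equation}
  \label{eq:SSA}
  S(\rho_{AB})+S(\rho_{BC})\geq S(\rho_B)+S(\rho_{ABC}).
\end{equation}
For three parties this inequality, applied to the state and its purification,
implies every other linear one~\cite{Pippenger}. Linden, Mosonyi and
Winter~\cite{LMW} showed that none of this survives for the R\'enyi entropy
\[
  S_\alpha(\rho)=\frac{1}{1-\alpha}\log\Tr\rho^\alpha
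\]
of a fixed order $\alpha\neq0,1$, whose only linear constraint is non-negativity.
They closed by asking whether the structure present at $\alpha=1$ reappears when
entropies of \emph{different} orders are compared. That question is our subject.

Since $S_\alpha$ is non-increasing in $\alpha$, an inequality for the von Neumann
entropy remains true if we lower the orders on its larger side and raise them on
its smaller side. Call a term \emph{adverse} if its order has been moved the other
way. We say that
\[
  \sum_{J,\alpha}w_{J,\alpha}\,S_\alpha(\rho_J)\geq0
  \qquad\text{is a \emph{lift} of}\qquad
  \sum_{J,\alpha}w_{J,\alpha}\,S(\rho_J)\geq0
\]
if it has no adverse term, or if it has exactly one, has no term of order $1$, and
satisfies
\begin{equation}
  \label{eq:budget}
  \sum_{J,\alpha}w_{J,\alpha}\,t_\alpha\leq0,
  \qquad\text{where}\quad t_\alpha:=\frac{\alpha}{1-\alpha},\quad t_\infty:=-1.
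\end{equation}
A linear inequality that follows from~(\ref{eq:SSA}) and purification will be
called \emph{basic}.

For three parties we answer the question completely. We show (in
theorem~\ref{thm:three}) that a linear inequality between R\'enyi entropies of
arbitrary orders holds for all states if and only if it is a sum of lifts of basic
inequalities. Validity can therefore be decided by linear programming.
Corollary~\ref{cor:SSA} determines the orders $\neq1$ for which~(\ref{eq:SSA})
itself is true.

For four parties we show (in theorem~\ref{thm:four}) that every lift of a basic
inequality holds if its adverse term has order below $1$. When all orders are below
$1$, the lifts again generate all valid inequalities.

For probability distributions, every lift of a valid inequality is valid,
regardless of the number of parties (section~\ref{sec:classical}). In the quantum
case this principle breaks down at five parties, and no strengthening
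of~(\ref{eq:budget}) restores it. We exhibit (in theorem~\ref{thm:five}) a basic
inequality that becomes false when one particular term is given any order
$\alpha<1$, even if all other terms receive the most favourable orders, $0$ and
$\infty$. With $27$ parties the same happens to a basic inequality of the form
$S(\rho_I)\leq\sum_J a_JS(\rho_J)$ with $a_J\geq0$ (theorem~\ref{thm:many}). Thus
the classification for orders below $1$ does not extend to all numbers of parties
either.

\medskip
Individual inequalities of mixed order are well known, beginning with
$S_\alpha(\rho_{AB})\leq S_\alpha(\rho_A)+S_0(\rho_B)$~\cite{vDH}. Relations
like~(\ref{eq:budget}) govern the chain rules of Dupuis~\cite{Dupuis} and, in the
commutative setting, the adjoint Brascamp--Lieb inequalities of Bennett and
Tao~\cite{BT}. To our knowledge, complete lists for quantum states were available
only for one order at a time. At $\alpha=0$ they are due to Cadney \emph{et
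al.}~\cite{CHLW} and Song \emph{et al.}~\cite{SCSH} for three parties, and to
Cohen~\cite{Cohen} for four. Our classifications have these as the special case in
which all orders vanish. In the four-party case we use Cohen's description of his
cone by weighted graphs.

The difficulty comes from overlapping subsystems such as $AB$, $AC$ and $BC$.
Selecting a part of the spectrum of one of them disturbs the other two. Indeed,
Collins~\cite{Collins} has shown that three such marginals cannot in general be
made typical simultaneously. Our proofs avoid constructing a state with all the
desired properties, and construct only its entropy vector. The counterexamples
differ from the recent quantum violations of classical inequalities at
$\alpha=1$~\cite{Sun,Fanizza}, since ours concern inequalities that hold for the
von Neumann entropy of every state.

\section{R\'enyi entropies of several orders}
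\label{sec:renyi}
All Hilbert spaces have finite but unrestricted dimension, logarithms are binary,
and linear inequalities have no constant term. The entropies $S_0$, $S_1=S$ and
$S_\infty$ are defined as limits. Note that $t_\alpha\geq0$ for $\alpha<1$, while
$t_\alpha\leq-1$ for $\alpha>1$.

We purify an $n$-party state to a vector $\psi$ on the set $V=\{1,\ldots,n+1\}$ and
write $S_\alpha(J)$ for the entropy of its marginal $\psi_J$. A \emph{cut} is a
non-empty proper subset of $V$, identified with its complement. Cuts thus
correspond to the non-empty sets of the original parties. Two cuts $J$, $K$
\emph{cross} if $J\cap K$, $J\setminus K$, $K\setminus J$ and $(J\cup K)^c$ are all
non-empty. A single party crosses nothing.

Let $\cP^n$ be the cone of functions $h$ on the subsets of $V$ with
\[
  h(\emptyset)=0,\qquad h(J)=h(J^c),\qquad h(J)+h(K)\geq h(J\cap K)+h(J\cup K).
\]
The basic inequalities are the linear inequalities valid on $\cP^n$. They include
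subadditivity, the triangle inequality and weak monotonicity.

Fix a finite set of orders $\cA\subset[0,\infty]$, and let $\Sigma^n_\cA$ be the
set of all vectors $s=(S_\alpha(J))_{J,\,\alpha\in\cA}$ of $n$-party states. We
shall compare $\overline{\RR_{\geq0}\Sigma^n_\cA}$ with the following cone.

\begin{definition}
  \label{def:branch}
  For a real vector $s=(s_\alpha(J))$ and a cut $J$, let $R_J$ be the set of pairs
  $(x,\kappa)$ with $\kappa\geq0$ such that, for $\alpha\in\cA$,
  \[
    x-t_\alpha\kappa\leq s_\alpha(J)\ \text{ if }\alpha<1,\qquad
    x-t_\alpha\kappa\geq s_\alpha(J)\ \text{ if }\alpha>1.
  \]
  A \emph{branch} of $s$ is a pair $(h,\kappa)$ with $h\in\cP^n$ and
  $(h(J),\kappa)\in R_J$ for every cut $J$. It \emph{attains} $(I,\alpha)$ if
  $h(I)-t_\alpha\kappa=s_\alpha(I)$. A \emph{trunk} is a branch $(h,0)$, with
  $h=s_1$ in case $1\in\cA$.

  The set $\cE^n_\cA$ consists of those $s$ that have a trunk and, for each cut
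  $I$ and each $\alpha\in\cA\setminus\{1\}$, a branch attaining $(I,\alpha)$.
\end{definition}

A branch stands for a component of $N$ copies of a state, with weight
$2^{-N\kappa}$ and entropies $Nh$. The set $R_J$ is closed and convex, and the
bounds on $t_\alpha$ give
\begin{equation}
  \label{eq:slide}
  (x,\kappa)\in R_J,\quad 0\leq\epsilon\leq\delta
  \quad\Longrightarrow\quad (x-\epsilon,\kappa+\delta)\in R_J.
\end{equation}

For a linear form $L(s)=\sum w_{J,\beta}s_\beta(J)$, put
$\bar L(h)=\sum w_{J,\beta}h(J)$. Suppose that $L\geq0$ is a lift with adverse term
$(I,\alpha)$, that $h(I)-t_\alpha\kappa=s_\alpha(I)$, and that
$(h(J),\kappa)\in R_J$ for every $J$ occurring in $L$. Estimating term by term and
using~(\ref{eq:budget}), we get
\begin{equation}
  \label{eq:transfer}
  L(s)\geq\bar L(h)-\kappa\sum_{J,\beta}w_{J,\beta}t_\beta\geq\bar L(h).
\end{equation}

\begin{lemma}
  \label{lem:dual}
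  $\cE^n_\cA$ is a polyhedral cone. A linear inequality holds on it if and only if
  it is a sum of lifts of basic inequalities, with orders in $\cA$.
\end{lemma}
\begin{proof}
  Lifts with an adverse term hold on $\cE^n_\cA$ by~(\ref{eq:transfer}). For the
  others, $L(s)\geq\bar L(h)$ with $(h,0)$ a trunk.

  The vectors $s$ with a branch attaining $(I,\alpha)$ form the projection of a
  polyhedral cone of triples $(s,h,\kappa)$. By Farkas' lemma, a form $L$ that is
  non-negative on this projection satisfies an identity
  \[
    L(s)=\sum_{J,\,\beta\neq1}w_{J,\beta}\bigl(s_\beta(J)-h(J)+t_\beta\kappa\bigr)
         +F(h)+\theta\kappa .
  \]
  Here $F\geq0$ is basic, $\theta\geq0$, and only $w_{I,\alpha}$ can have the
  adverse sign. Comparing coefficients gives $\bar L=F$ and
  $\sum w_{J,\beta}t_\beta=-\theta$, so $L\geq0$ is a lift. In the same way, the
  inequalities valid for all $s$ with a trunk are the lifts of basic inequalities
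  without adverse term. Finally, $\cE^n_\cA$ is the intersection of these finitely
  many polyhedral cones, so its dual is the sum of their duals.
\end{proof}

Branches are realised by direct sums, as in~\cite{LMW,CHLW}. Call a pure state
\emph{flat} if each of its marginals is proportional to a projector.

\begin{lemma}
  \label{lem:sum}
  Let $h_0,\ldots,h_m$ be non-negative combinations of entropy vectors of flat
  states, and let $\kappa_0=0$ and $\kappa_1,\ldots,\kappa_m\geq0$. Then
  $\overline{\RR_{\geq0}\Sigma^n_\cA}$ contains the vector
  \begin{equation}
    \label{eq:envelope}
    s_\alpha(J)=\begin{cases}
      \max_i\,\bigl(h_i(J)-t_\alpha\kappa_i\bigr)&\text{ if }\alpha<1,\\
      h_0(J)&\text{ if }\alpha=1,\\
      \min_i\,\bigl(h_i(J)-t_\alpha\kappa_i\bigr)&\text{ if }\alpha>1.
    \end{cases}
  \end{equation}
\end{lemma}
\begin{proof}
  Tensor products provide flat states $\phi_i$ with entropies $Nh_i+O(1)$. Put
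  $p_i=2^{-N\kappa_i}/N$ for $i\geq1$ and $p_0=1-\sum_{i\geq1}p_i$, and form
  $\bigoplus_i\sqrt{p_i}\,\phi_i$, with summands that are orthogonal at every
  party. Its marginal on a cut $J$ is a direct sum of multiples of projectors, of
  weights $p_i$ and ranks $2^{Nh_i(J)+O(1)}$. Since $p_0\to1$, the entropies
  divided by $N$ tend to~(\ref{eq:envelope}).
\end{proof}

Every $s\in\cE^n_\cA$ is given by~(\ref{eq:envelope}) in terms of its trunk and its
attaining branches, although these need not come from flat states. Our main task is
to find branches for a given state. When no crossing is involved, the usual tilting
argument is enough.

Let $\rho^{(\alpha)}=\rho^\alpha/\Tr\rho^\alpha$, and let $D$ denote the relative
entropy. For a state $\sigma$ supported in the support of $\rho$, expanding the
definitions gives the familiar identity (cf.~\cite{Shayevitz})
\[
  S(\sigma)-t_\alpha D(\sigma\|\rho)
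   =S_\alpha(\rho)-\frac{1}{1-\alpha}D(\sigma\|\rho^{(\alpha)}).
\]
Consequently, for the entropy vector of $\psi$,
\begin{equation}
  \label{eq:variational}
  D(\sigma\|\psi_J)\leq\kappa\quad\Longrightarrow\quad(S(\sigma),\kappa)\in R_J,
\end{equation}
and the constraint of order $\alpha$ is tight for $\sigma=\psi_J^{(\alpha)}$ and
$\kappa=D(\sigma\|\psi_J)$. The orders $0$ and $\infty$ are covered by taking
limits.

\begin{proposition}
  \label{prop:uncrossed}
  Let $n$ be arbitrary. A lift of any valid inequality for the von Neumann entropy
  holds for all states if no cut occurring in it crosses the cut of its adverse
  term. If $I$ is a single party and $\alpha\in\cA\setminus\{1\}$, every
  $s\in\Sigma^n_\cA$ has a branch attaining $(I,\alpha)$.
\end{proposition}
\begin{proof}
  Given $(I,\alpha)$, change the Schmidt coefficients of $\psi$ across $I$ to
  obtain a unit vector $\phi$ with $\phi_I=\psi_I^{(\alpha)}$ and
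  $\phi_{I^c}=\psi_{I^c}^{(\alpha)}$. Let $h(J)=S(\phi_J)$ and
  $\kappa=D(\phi_I\|\psi_I)=D(\phi_{I^c}\|\psi_{I^c})$. Then
  $h(I)-t_\alpha\kappa=S_\alpha(I)$. A cut that does not cross $I$ has a side $J$
  inside $I$ or inside $I^c$, so $D(\phi_J\|\psi_J)\leq\kappa$ by monotonicity of
  the relative entropy. Both claims follow from~(\ref{eq:variational})
  and~(\ref{eq:transfer}).
\end{proof}

\section{$0\leq\alpha<1$}
\label{sec:below}
In this section we find branches that attain orders below $1$, for up to four
parties. We use the Schur--Weyl description of spectra~\cite{KW,CM}. The relevance
of non-crossing cuts in that setting is known from~\cite{CVZ}.

Fix $\psi$ and $\cA$, let $\Psi=\psi^{\ox N}$, and let $N\to\infty$. Under
permutations of the $N$ copies,
\[
  \cH_J^{\ox N}=\bigoplus_\lambda\,[\lambda]\ox U_\lambda ,
\]
where $[\lambda]$ is irreducible of dimension $f_\lambda=:2^{Nk_\lambda}$. The
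number of labels $\lambda$ and the dimensions of the $U_\lambda$ are at most
polynomial in $N$, and the $k_\lambda$ are bounded. Let $P^J_\lambda$ project onto
the summand with label $\lambda$.

A vector $\xi\in\cH_V^{\ox N}$ is \emph{symmetric} if it is invariant under
simultaneous permutations of the copies. For such a vector, a permutation on $J$
has the same effect as its inverse on $J^c$, so
$P^J_\lambda\xi=P^{J^c}_\lambda\xi$. Being central in the group algebra,
$P^J_\lambda$ commutes with the permutations on any $K\supset J$. Hence these
projectors preserve the symmetric subspace, and on it they commute whenever their
cuts do not cross.

By Schur's lemma, the marginals of a symmetric vector have the form
\begin{equation}
  \label{eq:blocks}
  \xi_J=\bigoplus_\lambda\frac{\Id_{[\lambda]}}{f_\lambda}\ox\omega_\lambda,
  \qquad\Tr\omega_\lambda=\|P^J_\lambda\xi\|^2 .
\end{equation}
Therefore, uniformly in $\xi\neq0$,
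\begin{equation}
  \label{eq:mean}
  h_\xi(J):=\frac1N S\!\left(\frac{\xi_J}{\|\xi\|^2}\right)
  =\sum_\lambda\frac{\|P^J_\lambda\xi\|^2}{\|\xi\|^2}\,k_\lambda+o(1),
\end{equation}
and $h_\xi\in\cP^n$ by strong subadditivity. Labels of relative weight below
$2^{-\sqrt N}$ can be omitted from this average.

Write $\|P^J_\lambda\Psi\|^2=2^{-N\kappa^J_\lambda}$, considering only labels of
non-zero weight. The $\kappa^J_\lambda$ are bounded, since a non-zero weight is at
least the $N$-th power of the smallest positive eigenvalue of $\psi_J$. Apply
(\ref{eq:blocks}) to $\Psi$, and note that $\Tr\omega_\lambda^\beta$ and
$(\Tr\omega_\lambda)^\beta$ agree up to a polynomial factor. This yields
\begin{equation}
  \label{eq:legendre}
  S_\beta(J)+o(1)=\begin{cases}
    \max_\lambda\,(k_\lambda-t_\beta\kappa^J_\lambda)&\text{ if }\beta<1,\\
    \min_\lambda\,(k_\lambda-t_\beta\kappa^J_\lambda)&\text{ if }\beta>1.
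  \end{cases}
\end{equation}
For $\beta=0$ and $\beta=\infty$ one reads off the rank and the largest eigenvalue
instead. In particular, if $\kappa^J_\lambda\leq\kappa+o(1)$, then
$(k_\lambda,\kappa)$ satisfies the inequalities defining $R_J$ up to $o(1)$.

\medskip
The following construction will be used in this section and the next. Fix a cut $I$
and an order $\alpha\in\cA\setminus\{1\}$, and let $\lambda$ be an optimal label
in~(\ref{eq:legendre}) for $S_\alpha(I)$. There are labels $\mu_v$ for the single
parties such that
\[
  \Phi:=\prod_{v\in V}P^v_{\mu_v}\Psi
  \qquad\text{satisfies}\qquad
  \frac{\|P^I_\lambda\Psi\|^2}{\poly}\leq p:=\|P^I_\lambda\Phi\|^2
   \leq\|P^I_\lambda\Psi\|^2 .
\]
Since single parties cross nothing,
\begin{equation}
  \label{eq:dominated}
  \|P^J_\nu\Phi\|\leq\|P^J_\nu\Psi\|\quad\text{for all }J\text{ and }\nu .
\end{equation}
For $j\geq1$ and $J\subset V$, define
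\[
  u_j(J):=\max\bigl\{k_\nu:\ \|P^J_\nu\Phi\|^2\geq p\,2^{-j\sqrt N}\bigr\}.
\]
The set is non-empty for large $N$, because $\|\Phi\|^2\geq p$. The functions $u_j$
are bounded and non-decreasing in $j$. We can therefore pick $j\leq N^{1/4}$ such
that $u_{j+1}(J)-u_j(J)=O(N^{-1/4})$ for all $J$. Along a subsequence, the
following limits exist:
\begin{gather*}
  u_j\to u,\qquad h_\Phi\to g,\qquad h_{P^I_\lambda\Phi}\to g',\\
  k_\lambda\to x,\qquad -\tfrac1N\log p\to\kappa,\qquad
  -\tfrac1N\log\|\Phi\|^2\to\kappa_0\leq\kappa .
\end{gather*}

\begin{lemma}
  \label{lem:limits}
  For any $n$, these limits have the following properties.
  \begin{enumerate}
    \item[(a)] $(x,\kappa)\in R_I$, $\ x-t_\alpha\kappa=S_\alpha(I)$, and
      $g'(I)=x\leq u(I)$.
    \item[(b)] $(u(J),\kappa)\in R_J$ and $(g(J),\kappa_0)\in R_J$ for every cut
      $J$.
    \item[(c)] $g,g'\in\cP^n$ and $g\leq u$. On single parties, $g=g'=u$.
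  \end{enumerate}
\end{lemma}
\begin{proof}
  Part (a) follows from the choice of $\lambda$ and $p$, together
  with~(\ref{eq:mean}) and~(\ref{eq:legendre}).

  By~(\ref{eq:dominated}), a label $\nu$ attaining $u_j(J)$ has
  $\kappa^J_\nu\leq\kappa+o(1)$, which gives $(u(J),\kappa)\in R_J$. Next consider
  the labels with $\|P^J_\nu\Phi\|^2\geq2^{-\sqrt N}\|\Phi\|^2$. Each of them has
  $\kappa^J_\nu\leq\kappa_0+o(1)$ and $k_\nu\leq u_j(J)$, and $h_\Phi(J)$ is an
  average of their values $k_\nu$, up to $o(1)$. Hence
  $(g(J),\kappa_0)\in R_J$ and $g(J)\leq u(J)$.

  The cone $\cP^n$ is closed, so it contains $g$ and $g'$. At a single party $v$,
  the only label occurring in $\Phi$ or in $P^I_\lambda\Phi$ is $\mu_v$.
\end{proof}

The values of $u$ are attained on different components of $\Phi$, so $u$ is not
presented as the entropy vector of a state. With few parties, however, each
instance of strong subadditivity can be checked on a component of its own.

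\begin{proposition}
  \label{prop:submodular}
  If $n\leq4$, then $u\in\cP^n$, so that $(u,\kappa)$ is a branch. If moreover
  $\alpha<1$, this branch attains $(I,\alpha)$.
\end{proposition}
\begin{proof}
  Clearly $u(\emptyset)=0$ and $u(J)=u(J^c)$. Let $J,K\subset V$, and put
  $G=J\cap K$ and $G'=(J\cup K)^c$. We must show that
  $u(G)+u(G')\leq u(J)+u(K)$. This is trivial for nested sets, so assume that
  $J\setminus K$ and $K\setminus J$ are non-empty. Then $|G|+|G'|\leq3$. Passing
  to the complements of $J$ and $K$ exchanges $G$ and $G'$, so we may assume that
  $|G'|\leq1$.

  Let $\nu$ attain $u_j(G)$, and let $\xi=P^G_\nu\Phi$. This vector has a definite
  label on $G$. It also has one on $G'$, which is empty or a single party. Thus
  \[
    h_\xi(G)=u_j(G)+o(1),\qquad h_\xi(G')=u_j(G')+o(1).
  \]
  Since $G\subset J$, the projectors of $G$ and $J$ commute. A label $\sigma$ with
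  $k_\sigma>u_{j+1}(J)$ therefore satisfies
  \[
    \|P^J_\sigma\xi\|^2\leq\|P^J_\sigma\Phi\|^2<p\,2^{-(j+1)\sqrt N}
     \leq2^{-\sqrt N}\|\xi\|^2 .
  \]
  By~(\ref{eq:mean}), $h_\xi(J)\leq u_{j+1}(J)+o(1)$, and likewise for $K$. Strong
  subadditivity for $\xi$ now gives
  \[
    u_j(G)+u_j(G')\leq u_{j+1}(J)+u_{j+1}(K)+o(1),
  \]
  and both $u_j$ and $u_{j+1}$ tend to $u$.

  For $\alpha<1$, lemma~\ref{lem:limits} gives
  $S_\alpha(I)=x-t_\alpha\kappa\leq u(I)-t_\alpha\kappa\leq S_\alpha(I)$.
\end{proof}

\begin{theorem}
  \label{thm:four}
  (a) For $n\leq4$, every lift of a basic inequality whose adverse term has order
  below $1$ holds for all states.

  (b) For every finite $\cA\subset[0,1)$,
  \[
    \overline{\RR_{\geq0}\Sigma^4_\cA}=\cE^4_\cA .
  \]
  Thus a linear inequality between entropies of orders below $1$ holds for all
  four-party states if and only if it is a sum of lifts of basic inequalities.
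\end{theorem}
\begin{proof}
  Part (a) follows from proposition~\ref{prop:submodular}
  and~(\ref{eq:transfer}). The von Neumann entropies of a state always provide a
  trunk, so the inclusion ``$\subset$'' in (b) follows as well.

  For the converse, write $V=\{A,B,C,D,E\}$. Cohen~\cite[Theorem~1]{Cohen} proved
  that a function $h$ on the cuts of $V$ is a pointwise maximum of cut functions
  of non-negatively weighted graphs on $V$, provided that it satisfies the eleven
  families of inequalities in his Table~I. Up to relabelling, each of these is an
  instance of subadditivity or of one of
  \begin{gather*}
    h(A)\leq\sum_{J\subset BCDE}\theta_J\,h(J),\qquad
    2h(CDE)\leq h(CD)+h(CE)+h(DE),\\
    h(AB)\leq h(AC)+h(BC),\qquad
    2h(AB)\leq h(A)+h(BC)+h(BD)+h(BE),
  \end{gather*}
  where $\theta_J\geq0$ and $\sum_{J\ni v}\theta_J\geq1$ for each $v\neq A$.

  These inequalities are basic. For the first, order the parties other than $A$.
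  Let $e_v$ be the mean of the conditional entropies of $v$ given the earlier
  parties and given the later ones, computed from $h$. Then $e_v\geq0$ by weak
  monotonicity, $\sum_ve_v=h(A)$ by the chain rule, and
  $\sum_{v\in J}e_v\leq h(J)$ by strong subadditivity. The second follows from
  $h(CD)+h(CE)\geq h(CDE)+h(C)$ and subadditivity. In the last two, strong
  subadditivity bounds the right-hand side from below by $h(A)+h(B)$ and by
  $2h(A)+2h(B)$, respectively.

  Now let $s\in\cE^4_\cA$, and let $(h,\kappa)$ attain $(I,\alpha)$. By the above,
  some graph has a cut function $h'\leq h$ with $h'(I)=h(I)$. As all orders are
  below $1$, the pair $(h',\kappa)$ is again a branch attaining $(I,\alpha)$, and
  $(0,0)$ is a trunk. Cut functions of graphs are non-negative combinations of
  entropy vectors of Bell pairs, so lemma~\ref{lem:sum} applies. The last
  statement is then lemma~\ref{lem:dual}.
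\end{proof}

\section{$1<\alpha\leq\infty$}
\label{sec:above}
For $\alpha>1$ we have to bring the value at $I$ down from $u(I)$ to $x$, which can
destroy strong subadditivity. For three parties we shall bound the defect by
$\kappa-\kappa_0$, and this is exactly the room that~(\ref{eq:slide}) leaves for a
repair. Throughout the section, $V=\{A,B,C,D\}$. We begin with the known
description of $\cP^3$~\cite{Pippenger}.

\begin{lemma}
  \label{lem:twelve}
  A function $h$ on the cuts of $V$ lies in $\cP^3$ if and only if, for all
  distinct parties $i,j,k$,
  \begin{equation}
    \label{eq:twelve}
    h(ij)\leq h(i)+h(j)\leq h(ik)+h(jk).
  \end{equation}
  It is then a non-negative combination of entropy vectors of flat states.
\end{lemma}
\begin{proof}
  The inequalities~(\ref{eq:twelve}) are basic. Put $m_{ij}=h(i)+h(j)-h(ij)$ and
  $\theta=h(AB)+h(AC)+h(AD)-\sum_ih(i)$. Then~(\ref{eq:twelve}) says that
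  $m_{ij}\geq\max\{0,-\theta\}$ for all pairs. A Bell pair between $i$ and $j$ has
  $m_{ij}=2$, and its other six numbers vanish. The four-qubit GHZ state has all
  $m_{ij}=1$ and $\theta=-1$. The four-qutrit state
  $\frac13\sum_{r,r'}\ket{r,r',r+r',r+2r'}$ has all $m_{ij}=0$ and $\theta>0$.
  Hence the seven numbers are linear coordinates for $h$, and these flat states
  generate all solutions of~(\ref{eq:twelve}).
\end{proof}

The next estimate is a form of the bound on recoupling coefficients from which
Christandl, \c{S}ahino\u{g}lu and Walter~\cite{CSW} derive strong subadditivity. We
include a direct proof.

\begin{lemma}
  \label{lem:overlap}
  Let $\zeta$ be a symmetric vector in the ranges of $P^A_{\mu}$, $P^D_{\mu'}$ and
  $P^{AC}_\nu$. Then
  \[
    \|P^{AB}_\lambda\zeta\|^2\leq
     \poly\,\frac{f_\lambda f_\nu}{f_\mu f_{\mu'}}\,\|\zeta\|^2 .
  \]
\end{lemma}
\begin{proof}
  By~(\ref{eq:blocks}), $\zeta_{AC}$ has polynomially many distinct non-zero
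  eigenvalues. Their spectral projectors commute with the permutations and with
  $P^D_{\mu'}$, and their ranges lie in those of $P^A_\mu$ and $P^{AC}_\nu$. They
  split $\zeta$ into orthogonal vectors that satisfy the same hypotheses. By the
  triangle inequality it is enough to treat one of these, normalised:
  \[
    \zeta=r^{-1/2}\sum_{i=1}^r\ket{M_i}_{AC}\ket{M'_i}_{BD},
    \qquad r\leq\poly\,f_\nu ,
  \]
  with orthonormal families on both sides.

  Regard $M_i$ as a matrix with rows in $A$ and columns in $C$, and $M'_i$ as a
  matrix with rows in $B$ and columns in $D$. By~(\ref{eq:blocks}),
  \[
    \Bigl\|\sum_iM_iM_i^\dagger\Bigr\|=r\|\zeta_A\|\leq\frac r{f_\mu},\qquad
    \Bigl\|\sum_iM_i'^\dagger M'_i\Bigr\|=r\|\zeta_D\|\leq\frac r{f_{\mu'}} .
  \]
  The matrix of $\zeta$ with rows in $AB$ is $r^{-1/2}\sum_iM_i\ox M'_i$. The sum
  is the product of the block row $(M_i\ox\Id)_i$ and the block column
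  $(\Id\ox M'_i)_i$. Hence $\|\zeta_{AB}\|\leq r/(f_\mu f_{\mu'})$. It remains to
  multiply by the rank of $P^{AB}_\lambda$ on $\cH_{AB}^{\ox N}$, which is at most
  $\poly\,f_\lambda$.
\end{proof}

\begin{lemma}
  \label{lem:repair}
  Let $u\in\cP^3$ take the values $a,b,c,d$ on the single parties, and put
  $y=u(AC)$ and $z=u(AD)$. Suppose that
  $\max\{|a-b|,|c-d|\}\leq x\leq\min\{a+b,c+d\}$, and let
  \[
    \epsilon:=\max\{0,\ a+d-x-y,\ b+c-x-y,\ a+c-x-z,\ b+d-x-z\}.
  \]
  Then there is an $h\in\cP^3$ with $h(AB)=x$, and with
  $u(J)-\epsilon\leq h(J)\leq u(J)$ for all other cuts $J$.
\end{lemma}
\begin{proof}
  First, $2\epsilon\leq(a+b-x)+(c+d-x)$. This is clear if $\epsilon=0$. If
  $\epsilon=a+d-x-y$, it reads $2y\geq(a-c)+(d-b)$, which is a sum of two triangle
  inequalities for $u$. The other cases are symmetric. So we can write
  $\epsilon=\epsilon_1+\epsilon_2$ with $0\leq2\epsilon_1\leq a+b-x$ and
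  $0\leq2\epsilon_2\leq c+d-x$.

  Let $h$ have the value $x$ on $AB$, and on $A,B,C,D,AC,AD$ the values
  \begin{gather*}
    a'=a-\epsilon_1,\qquad b'=b-\epsilon_1,\qquad
    c'=c-\epsilon_2,\qquad d'=d-\epsilon_2,\\
    y'=\min\{y,\,a'+c',\,b'+d'\},\qquad z'=\min\{z,\,a'+d',\,b'+c'\}.
  \end{gather*}
  By subadditivity of $u$, none of these six values has dropped by more than
  $\epsilon$. The left inequalities in~(\ref{eq:twelve}) hold by construction.
  Next,
  \begin{equation}
    \label{eq:repaired}
    x+y'\geq\max\{a'+d',\,b'+c'\},\qquad x+z'\geq\max\{a'+c',\,b'+d'\}.
  \end{equation}
  Indeed, if $y'=y$, the first of these follows from the definition of $\epsilon$.
  Otherwise it follows from $x\geq|a'-b'|$ and $x\geq|c'-d'|$. The second is
  proved in the same way.

  It remains to show that $y'+z'\geq\max\{a'+b',\,c'+d'\}$. If $y'=y$ and $z'=z$,
  this is inherited from $u$. If, say, $y'=a'+c'$, then~(\ref{eq:repaired}) gives
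  \[
    y'+z'\geq(a'+b')+(c'+d')-x,
  \]
  and $x\leq\min\{a'+b',\,c'+d'\}$. The three remaining cases lead to the same
  bound.
\end{proof}

\begin{proposition}
  \label{prop:lower}
  For every $s\in\Sigma^3_\cA$, every cut $I$ and every $\alpha\in\cA$ with
  $\alpha>1$, some branch of $s$ attains $(I,\alpha)$.
\end{proposition}
\begin{proof}
  By proposition~\ref{prop:uncrossed} and relabelling, we may assume $I=AB$. Carry
  out the construction of section~\ref{sec:below}. Then $u\in\cP^3$ by
  proposition~\ref{prop:submodular}. The number $x$ satisfies the hypothesis of
  lemma~\ref{lem:repair}, because $g'\in\cP^3$ has $g'(AB)=x$ and agrees with $u$
  on single parties.

  We claim that $\epsilon\leq\delta:=\kappa-\kappa_0$. In the estimate
  \[
    \sqrt p=\|P^{AB}_\lambda\Phi\|\leq\sum_\nu\|P^{AB}_\lambda P^{AC}_\nu\Phi\|,
  \]
  the labels with $k_\nu>u_j(AC)$ contribute at most
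  $\poly\,2^{-\sqrt N/2}\sqrt p$, which is below $\sqrt p/2$ for large $N$.
  Applying lemma~\ref{lem:overlap} to the other terms, we obtain
  \[
    p\leq\poly\;2^{N(k_\lambda+u_j(AC)-k_{\mu_A}-k_{\mu_D})}\,\|\Phi\|^2 .
  \]
  In the limit this says $a+d-x-y\leq\delta$. The exchanges $A\leftrightarrow B$
  and $C\leftrightarrow D$ fix the cut $I$ and give the other three bounds, which
  proves the claim.

  Let $h$ be given by lemma~\ref{lem:repair}. For every cut $J$ other than $I$, we
  have
  \[
    g(J)-\delta\leq u(J)-\epsilon\leq h(J)\leq u(J).
  \]
  Both $(g(J)-\delta,\kappa)$ and $(u(J),\kappa)$ lie in $R_J$, by
  lemma~\ref{lem:limits} and~(\ref{eq:slide}). By convexity, so does
  $(h(J),\kappa)$. Together with lemma~\ref{lem:limits}(a), this shows that
  $(h,\kappa)$ is a branch attaining $(I,\alpha)$.
\end{proof}

\begin{theorem}
  \label{thm:three}
  For every finite $\cA\subset[0,\infty]$,
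  \[
    \overline{\RR_{\geq0}\Sigma^3_\cA}=\cE^3_\cA .
  \]
  This cone is polyhedral. A linear inequality between R\'enyi entropies of
  arbitrary orders holds for all three-party states if and only if it is a sum of
  lifts of basic inequalities.
\end{theorem}
\begin{proof}
  The von Neumann entropies of a state give a trunk, and
  propositions~\ref{prop:submodular} and~\ref{prop:lower} give the attaining
  branches. As $\cE^3_\cA$ is a closed cone, this proves ``$\subset$''. The
  opposite inclusion follows from lemmas~\ref{lem:sum} and~\ref{lem:twelve}, and
  the remaining statements from lemma~\ref{lem:dual}.
\end{proof}

\begin{corollary}
  \label{cor:SSA}
  Let $\alpha,\beta,\gamma,\delta\in[0,\infty]\setminus\{1\}$. The inequality
  \[
    S_\alpha(\rho_{AB})+S_\beta(\rho_{BC})\geq S_\gamma(\rho_B)+S_\delta(\rho_{ABC})
  \]
  holds for all states if and only if either none of the conditions $\alpha>1$,
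  $\beta>1$, $\gamma<1$, $\delta<1$ is met, or exactly one is met and
  $t_\alpha+t_\beta\leq t_\gamma+t_\delta$.
\end{corollary}
\begin{proof}
  The stated cases are the lifts, so only necessity needs a proof. Number the four
  terms, with signs $w_i=\pm1$ and parameters $t_i$. Non-negative combinations of
  Bell pairs between $D$ and the other parties fill a cone with non-empty interior
  in the hyperplane of $\RR^4$ on which~(\ref{eq:SSA}) is tight. Apply
  lemma~\ref{lem:sum} to two such combinations $h_0$ and $h_1$, with $\kappa_1=1$.
  Their difference $\Delta=h_1-h_0$ can be any vector of that hyperplane. Hence
  the numbers $\eta_i=w_i(\Delta_i-t_i)$ are subject only to
  $\sum_i\eta_i=-\sum_iw_it_i$. At the vector~(\ref{eq:envelope}), the left side
  minus the right side equals
  \[
    \sum_{i\text{ adverse}}\min\{0,\eta_i\}
     +\sum_{i\text{ not adverse}}\max\{0,\eta_i\}.
  \]
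  Set $\eta_i=0$ in the second sum. The first sum can be made negative if it has
  at least two terms, or if it has one term and $\sum_iw_it_i>0$.
\end{proof}

\begin{remark}
  \normalfont
  An example with three mutually crossing cuts is $S(BC)\leq S(AB)+S(AC)$. Its
  lifts include $|S_\alpha(AB)-S_\alpha(BC)|\leq S_0(AC)$ for every $\alpha$.
  Regard a bipartite operator $M$ of operator Schmidt rank $r$ as a vector on four
  parties, and put $p=2\alpha$. We obtain, for its partial transpose and the
  Schatten (quasi-)norms,
  \[
    \|M^\Gamma\|_p\leq r^{|1/p-1/2|}\,\|M\|_p\qquad(0<p\leq\infty).
  \]
  Raising this to the power $p$ and letting $p\to0$ returns the rank inequality
  conjectured in~\cite{CHLW} and proved in~\cite{SCSH}.
\end{remark}

\section{Five parties and more}
\label{sec:five}
The counting argument in proposition~\ref{prop:submodular} stops at four parties.
We now show that theorem~\ref{thm:four}(a) stops there too. Both constructions in
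this section use an immediate consequence of the definition of $S_\alpha$: if
$\rho$ has $R$ equal eigenvalues of total weight $p>0$, then
\begin{equation}
  \label{eq:plateau}
  S_\alpha(\rho)\geq\log R+t_\alpha\log p\qquad(0\leq\alpha<1).
\end{equation}

\begin{lemma}
  \label{lem:five}
  The following inequality for five parties $A,C,A',C',Q$ is basic:
  \begin{equation}
    \label{eq:five}
    \begin{split}
      &S(AA'Q)+S(CC'Q)+2S(Q)+2S(ACA'C'Q)\\
      &\qquad\leq S(AC'Q)+S(CA'Q)+2S(ACQ)+2S(A'C'Q).
    \end{split}
  \end{equation}
\end{lemma}
\begin{proof}
  In terms of conditional mutual informations, it reads
  \[
    I(A:C'|Q)+I(C:A'|Q)\leq2I(AC:A'C'|Q)+I(A:A'|Q)+I(C:C'|Q).
  \]
  Each term on the left is at most $I(AC:A'C'|Q)$, and the last two terms are
  non-negative.
\end{proof}

\begin{theorem}
  \label{thm:five}
  For every $\alpha\in[0,1)$ there is a fully separable five-party state,
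  classical on all parties except $Q$, such that
  \begin{equation}
    \label{eq:five-violated}
    \begin{split}
      &S_\alpha(AA'Q)+S_\infty(CC'Q)+2S_\infty(Q)+2S_\infty(ACA'C'Q)\\
      &\qquad>S_0(AC'Q)+S_0(CA'Q)+2S_0(ACQ)+2S_0(A'C'Q).
    \end{split}
  \end{equation}
  Thus~(\ref{eq:five}) becomes false when its first term is given an order below
  $1$, whatever orders are given to the others. In particular,
  $\Sigma^5_\cA\not\subset\cE^5_\cA$ for $\cA=\{0,\alpha,\infty\}$ and
  $\frac56\leq\alpha<1$.
\end{theorem}
\begin{proof}
  Let $d$ be a multiple of $4$. Let $\Omega$ be the set of pairs $(a,c)$ of unit
  vectors in $\{\pm d^{-1/2}\}^d$ with $\langle a,c\rangle=\frac12$, and put
  $e=\log|\Omega|$. Draw $(a,c)$ and $(a',c')$ independently and uniformly from
  $\Omega$. The parties $A,C,A',C'$ hold classical descriptions of $a,c,a',c'$,
  and $Q=\CC^d\ox\CC^d$ holds the unit vector
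  \[
    v=\frac1{\sqrt{15}}\bigl(4\,a\ox a'-c\ox c'\bigr).
  \]
  Each of $a,c,a',c'$ is uniformly distributed on $2^d$ values.

  Given $a$ and $c'$, the vector $v$ lies in $a\ox\CC^d+\CC^d\ox c'$. Given $a$
  and $c$, it lies in $\operatorname{span}\{a,c\}\ox\CC^d$. Both spaces have
  dimension at most $2d$. The other two terms on the right
  of~(\ref{eq:five-violated}) are analogous, so that side is at most
  \begin{equation}
    \label{eq:five-upper}
    2\bigl(2d+\log(2d)\bigr)+4\bigl(e+\log(2d)\bigr)=4d+4e+6\log d+6 .
  \end{equation}

  For the left side, write $c=\frac12a+a_\perp$ and $a=\frac12c+c_\perp$. The
  signed permutations fixing $a$ preserve the conditional distribution of
  $a_\perp$, and they act irreducibly on the orthogonal complement of $a$. Hence
  \[
    \EE[a_\perp\,|\,a]=0,\qquad
    \EE\bigl[\proj{a_\perp}\,\big|\,a\bigr]=\frac34\cdot\frac{\Id-\proj a}{d-1},
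  \]
  and similarly for $c_\perp$ given $c$. Now expand $v$ in two ways:
  \begin{align*}
    \sqrt{15}\,v&=\tfrac{15}4\,a\ox a'-\tfrac12\,a\ox a'_\perp
                  -\tfrac12\,a_\perp\ox a'-a_\perp\ox a'_\perp\\
                &=2\,c\ox c'_\perp+2\,c_\perp\ox c'+4\,c_\perp\ox c'_\perp .
  \end{align*}
  Given $(a,a')$, the cross terms of the first expansion have mean zero. Its last
  term contributes $(d-1)^2$ equal eigenvalues of total weight $\frac3{80}$ to the
  state of $Q$. By~(\ref{eq:plateau}),
  \[
    S_\alpha(AA'Q)\geq2d+2\log(d-1)-t_\alpha\log\tfrac{80}3
     \geq2d+2\log d-1-5t_\alpha .
  \]
  Given $(c,c')$, the second expansion shows that the non-zero eigenvalues of the
  state of $Q$ are $\frac1{5(d-1)}$ and $\frac3{5(d-1)^2}$. Therefore
  $S_\infty(CC'Q)\geq2d+\log d$.

  By the Cauchy--Schwarz inequality,
  $\proj v\leq\frac13\bigl(4\proj{a\ox a'}+\proj{c\ox c'}\bigr)$. Averaging gives
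  $\rho_Q\leq\frac53d^{-2}\Id$, so $S_\infty(Q)\geq2\log d-1$. Finally,
  $S_\infty(ACA'C'Q)=2e$.

  The left side of~(\ref{eq:five-violated}) is thus at least
  $4d+4e+7\log d-3-5t_\alpha$. This exceeds~(\ref{eq:five-upper}) once
  $\log d>9+5t_\alpha$. The remaining claims hold because
  $S_\infty\leq S_\beta\leq S_0$ for all $\beta$, and because the orders
  in~(\ref{eq:five-violated}) satisfy~(\ref{eq:budget}) when $t_\alpha\geq5$.
\end{proof}

This example needs orders on both sides of $1$. To see that
theorem~\ref{thm:four}(b) also fails for many parties, we need an inequality with
only one term on its smaller side. Consider $2m+1$ parties
$A,X_1,\ldots,X_m,Y_1,\ldots,Y_m$. Write $X=X_1\cdots X_m$ and $Y=Y_1\cdots Y_m$,
and let $X^{(k)}$ be $X$ with $X_k$ replaced by $Y_k$.

\begin{lemma}
  \label{lem:many}
  The following inequality is basic:
  \begin{equation}
    \label{eq:many}
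    2m\,S(AX)\leq\sum_{k=1}^m\bigl[S(AX^{(k)})+S(AX_kY_k)\bigr]
                 +S(XY)+(m-1)S(X)+S(Y).
  \end{equation}
\end{lemma}
\begin{proof}
  The $k$-th bracket is at least $S(AY_k)+S(AXY_k)$. For $Z=A$ and for $Z=AX$,
  strong subadditivity gives $\sum_kS(ZY_k)\geq S(ZY)+(m-1)S(Z)$. So the right
  side of~(\ref{eq:many}) is at least
  \[
    \bigl[S(AY)+S(XY)\bigr]+(m-1)\bigl[S(A)+S(X)\bigr]
     +\bigl[S(AXY)+S(Y)\bigr]+(m-1)S(AX).
  \]
  Each of these three brackets is at least $S(AX)$, by weak monotonicity,
  subadditivity and the triangle inequality.
\end{proof}

\begin{theorem}
  \label{thm:many}
  Let $m=13$. For every $\alpha\in[0,1)$ there is a state of $2m+1=27$ parties
  with
  \begin{equation}
    \label{eq:many-violated}
    2m\,S_\alpha(AX)>\sum_{k=1}^m\bigl[S_0(AX^{(k)})+S_0(AX_kY_k)\bigr]
                     +S_0(XY)+(m-1)S_0(X)+S_0(Y).
  \end{equation}
  Thus no choice of orders below $1$ for its terms turns~(\ref{eq:many}) into a
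  valid inequality, and $\Sigma^{27}_\cA\not\subset\cE^{27}_\cA$ for
  $\cA=\{0,\alpha\}$.
\end{theorem}
\begin{proof}
  Let $q$ be a power of $4$, and put $r=6$, $d=q^{r/4}$ and $D=d^q$. Terms $O(1)$
  may depend on $\alpha$, but not on $q$.

  \emph{One block.} Let $E$ be the $q\times q$ matrix of ones. Let $H$ be the
  $q\times q$ tensor power of the $4\times4$ matrix with diagonal entries $-1$ and
  all other entries $1$. Then $H$ is symmetric, commutes with $E$, and satisfies
  $H^2=q\Id$. Each column of $H$ contains the same number $w$ of entries $-1$. Put
  $G_\pm=(E\pm H)/2$, the indicator matrices of the entries $\pm1$ of $H$.

  Take $q$ copies of $\CC^d\ox\CC^d$, which we call wires. Let $F_i$ exchange the
  two factors of wire $i$, and let $W_y$ be the product of the $F_i$ with
  $H_{iy}=-1$. To a $q\times q$ matrix $G$ associate the operator
  \begin{equation}
    \label{eq:hat}
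    \widehat G=\sum_{x,y}G_{xy}\,\ketbra xy\ox F_xW_y
     =\Bigl(\sum_x\proj x\ox F_x\Bigr)(G\ox\Id)\Bigl(\sum_y\proj y\ox W_y\Bigr).
  \end{equation}
  The outer factors are unitary, so $\widehat G$ has the singular values of $G$,
  each repeated $D^2$ times.

  View $\widehat G$ as a vector on four systems. Among the row indices, $A_k$
  holds $x$ and the first factors of all wires, and $X_k$ holds the second
  factors. Among the column indices, $B_k$ holds $y$ and the first factors, and
  $Y_k$ holds the second factors. So $A_k$ and $B_k$ have dimension $qD$, while
  $X_k$ and $Y_k$ have dimension $D$.

  In a single term of~(\ref{eq:hat}), an unswapped wire gives maximally entangled
  pairs $A_kB_k$ and $X_kY_k$. A swapped wire gives pairs $A_kY_k$ and $X_kB_k$.
  The operator $F_xW_y$ swaps exactly $w+H_{xy}$ wires. The Schmidt rank of the
  term is therefore
  \begin{equation}
    \label{eq:wires}
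    d^{2(w+H_{xy})}\ \text{ across }X_kY_k|A_kB_k,\qquad
    D^2d^{-2(w+H_{xy})}\ \text{ across }A_kY_k|X_kB_k .
  \end{equation}

  \emph{The state.} Take $m$ blocks, and extend $G\mapsto\widehat G$ to
  $q^m\times q^m$ matrices by tensor products and linearity. Define the truncated
  inclusion--exclusion sum
  \[
    G=\sum_{T\subset\{1,\ldots,m\},\ |T|\leq r}(-1)^{|T|}\,
       \bigotimes_{k\in T}E\ \ox\bigotimes_{k\notin T}G_- .
  \]
  Let $\psi$ be the normalised vector $\widehat G$, with $A=A_1\cdots A_m$ as one
  party and $B=B_1\cdots B_m$ as the purifying party.

  The subspace $(\ker E)^{\ox m}$ is invariant under the symmetric matrix $G$,
  which acts on it as $(-H/2)^{\ox m}$. This gives $(q-1)^m$ singular values equal
  to $(\sqrt q/2)^m$. The Hilbert--Schmidt norm of $G$ is at most $2^mq^m$, so
  they carry a fraction at least $32^{-m}$ of its square.
  By~(\ref{eq:plateau}),
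  \begin{equation}
    \label{eq:many-lower}
    S_\alpha(AX)\geq m\log q+2m\log D-O(1).
  \end{equation}

  \emph{The ranks.} Fix $k$, and let $Z_j$ be the analogous sum over the other
  $m-1$ blocks, truncated at $|T|\leq j$. Separate the sets $T$ containing $k$
  from the rest, and use $E=G_++G_-$. With block $k$ written first, this gives
  \begin{equation}
    \label{eq:split}
    G=G_-\ox(Z_r-Z_{r-1})-G_+\ox Z_{r-1}.
  \end{equation}
  Here $Z_{r-1}$ has rank at most $q^{m-1}$. Every term of $Z_r-Z_{r-1}$ contains
  $r$ factors $E$ of rank one, so this matrix has rank at most
  $2^mq^{m-1-r}=2^mq^{m-1}d^{-4}$.

  The cut $AX^{(k)}$ divides block $k$ as $A_kY_k|X_kB_k$, and separates rows from
  columns in the other blocks. Summing~(\ref{eq:wires}) over at most $q^2$ terms,
  $\widehat G_\pm$ has rank at most $q^2D^2d^{-2(w\pm1)}$ across
  $A_kY_k|X_kB_k$. So each term of~(\ref{eq:split}) contributes at most
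  $2^mq^{m+1}D^{2m}d^{-2(w+1)}$ to the rank, and
  \[
    S_0(AX^{(k)})\leq(m+1)\log q+2m\log D-2(w+1)\log d+O(1).
  \]
  The cut $AX_kY_k$ isolates $B_k$ in block $k$, and $A_l$ in every other block
  $l$. Each term of~(\ref{eq:split}) has rank at most $(qD)^m$ across it, so
  \[
    S_0(AX_kY_k)\leq m\log q+m\log D+1 .
  \]
  An entry of $G$ vanishes unless $H_{x_ky_k}=1$ for at most $r$ of the blocks.
  There are $q^{2m}$ entries, so~(\ref{eq:wires}) gives
  \[
    S_0(XY)\leq2m\log q+\bigl(2m(w-1)+4r\bigr)\log d .
  \]
  Lastly, $S_0(X)$ and $S_0(Y)$ are at most $m\log D$.

  Adding up, the right side of~(\ref{eq:many-violated}) is at most
  \[
    (2m^2+3m)\log q+4m^2\log D-4(m-r)\log d+O(1).
  \]
  By~(\ref{eq:many-lower}) and $4\log d=r\log q$, the left side exceeds it by at
  least
  \[
    \bigl(r(m-r)-3m\bigr)\log q-O(1)=3\log q-O(1),
  \]
  which is positive for large $q$.
\end{proof}

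\begin{remark}
  \normalfont
  In both constructions, the eigenvalues responsible for the violation have a
  total weight bounded away from zero as the dimension grows. This is why the
  order may be as close to $1$ as we like. For instance, $S_{1/2}(AX)$ is the
  logarithmic negativity of $\psi$ across $AX$. By theorem~\ref{thm:many}, it can
  exceed the bound that strong subadditivity derives for the entanglement entropy
  from the Schmidt ranks of other cuts.
\end{remark}

\section{Classical case}
\label{sec:classical}
The failures in the previous section have no classical counterpart. For a
probability distribution, the standard tilting argument controls all marginals at
once.

\begin{proposition}
  \label{prop:classical}
  For any $n$, every lift of a valid inequality for the Shannon entropy holds for
  all distributions of $n$ finitely valued random variables.
\end{proposition}
\begin{proof}
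  Let $(I,\alpha)$ be the adverse term, with $I\subset\{1,\ldots,n\}$. Given a
  distribution $P$, define $P'(x)=P(x)\,P_I^{(\alpha)}(x_I)/P_I(x_I)$ on its
  support. Then $P'_I=P_I^{(\alpha)}$, and
  $\kappa:=D(P'\|P)=D(P'_I\|P_I)$. Since $D(P'_J\|P_J)\leq\kappa$ for every $J$,
  we can apply~(\ref{eq:variational}) and~(\ref{eq:transfer}) with $h$ the Shannon
  entropy vector of $P'$.
\end{proof}

In particular, no distribution satisfies~(\ref{eq:five-violated}) for
$\frac56\leq\alpha<1$, and none satisfies~(\ref{eq:many-violated}) for any
$\alpha<1$.

\section{Epilogue}
\label{sec:epi}
For three parties, the structure that is lost at a single R\'enyi order returns in
full when several orders are compared. Strong subadditivity, monotonicity in the
order and condition~(\ref{eq:budget}) account for every linear inequality. The
same is true for four parties and orders below $1$. From five parties on, there are
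basic inequalities with lifts that hold classically and fail for quantum states. So
even a complete list of inequalities for the von Neumann entropy would not give the
mixed-order inequalities by the classical rule.

Several questions remain. For four parties we have not decided whether all lifts of
basic inequalities hold when the adverse term has order above $1$ and is crossed by
another term. We have not tried to minimise the number $27$ in
theorem~\ref{thm:many}. Finally, as $\alpha\to1$, the violations in our examples
become a vanishing fraction of the entropies involved. We do not know whether this
is necessary, that is, whether every lift holds up to a dimension-independent
multiple of these entropies that tends to zero with $|1-\alpha|$.

\end{document}
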